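# Lifelong Bandit Optimization Pays for the Dimension in Every Task

Claude

*Autonomous unpublished manuscript*

## Abstract

We study lifelong optimization with bandit feedback. A sequence of $K$ tasks, lasting $T$ steps in total, shares a representation from a convex set in $\mathbb R^d$. Each task uses one of $H$ predictors, and the losses are convex in the representation. With full information, the cost of learning the representation is known to be paid only once. We prove that this fails with bandit feedback, and we determine the cost. For $H\ge2$, $K\ge d$ and tasks of length at least $Hd^3$, the minimax regret is $d\sqrt{HKT}$ up to factors polylogarithmic in $T$. This is $d$ times the regret of a learner who knows the representation, and closing the gap takes $\exp(\tilde\Theta(d))$ tasks. With logarithmically many predictors, the factor $d$ remains even when one representation is the unique optimum of every task. For linear losses and two predictors, we show that the corresponding factor is $d^{1/2\pm o(1)}$.

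## 1 Introduction

A learner who meets many related tasks should not have to rediscover what they have in common. A standard way to make this precise is to let the tasks share a complex representation and differ only in a simple predictor built on it (Baxter, 2000; Alquier et al., 2017). One then hopes that, after a moderate number of tasks, a new task costs no more than learning its predictor.

Wu, Wang and Lu (2019) formulated this hope as a regret minimization problem, which they called lifelong optimization. Suppose the losses are convex and $D$-Lipschitz in a representation from a set of diameter $R$. With full information, they achieve a regret of $O(DR\sqrt T+\sqrt{KT\log H})$, whose first term does not depend on the number of tasks. With bandit feedback, they treat a finite set of $G$ representations, and prove an upper bound of $O(\sqrt{TGH\log(GH^K)})$ and a lower bound of $\Omega(\sqrt{TGH}+\sqrt{TKH})$. A $d$-dimensional family has exponentially many distinct representations, so these bounds say little about it. The natural target for such a family is
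$$\mathrm{poly}(d,H)\sqrt T+\tilde O(\sqrt{HKT}),\tag{1}$$
since $\sqrt{HKT}$ is the regret of a learner who is told the representation.

Several lines of work make this target plausible. For stochastic linear bandits whose parameters lie in a common subspace, the ambient dimension can be confined to terms sublinear in the number of tasks, under suitable conditions on the actions (Yang et al., 2021; Duong et al., 2026). Related gains are known for multi-armed bandits with few optimal arms (Azizi et al., 2022; Khodak et al., 2023). A neighboring problem is to track a few recurring decisions (Bousquet and Warmuth, 2002). It was studied for multi-armed bandits by Zheng et al. (2019), and for full-information convex optimization by Assos et al. (2026), who found computational obstacles.

Convexity also makes a single bandit task learnable with regret $\mathrm{poly}(d)\sqrt T$. Lattimore (2020) obtained $\tilde O(d^{5/2}\sqrt T)$ for adversarial losses, and the classical lower bound is $\Omega(d\sqrt T)$ (Dani et al., 2007; Shamir, 2013). That lower bound cannot simply be summed over tasks, because its hard instances have independent minimizers, while our comparator must keep one representation. Indeed, when $H=1$ the number of tasks plays no role. To our knowledge, the known lower bounds for our problem are all consistent with (1).

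In this work, we show that (1) is unattainable as soon as there are two predictors, even with unlimited computation. We also find the rate which replaces it.

In Section 3, we consider adversarial losses and achieve a regret of $\tilde O(d\sqrt{HT(d+K)})$. In Section 4, we prove a lower bound of $\tilde\Omega(d\sqrt{HKT})$ for stochastic tasks on the unit ball. The two match when $K\ge d$. We then show that the factor $d$ survives when every task has the same unique best representation, and that removing it takes exponentially many tasks. We also obtain the optimal regret for tracking a few recurring points in bandit convex optimization, when there are many switches. In Section 5, we consider linear losses. There the factor drops to about $\sqrt d$, but it does not disappear.

Our upper bounds are not computationally efficient. We do not determine the optimal rate when $K<d$ or when the tasks are short.

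## 2 Preliminaries

Let $\mathcal G\subset\mathbb R^d$ be a compact convex set of representations and $\mathcal H$ a set of $H$ predictors. A *loss function* is a map $\ell:\mathcal G\times\mathcal H\to[0,1]$ which is convex in its first argument. The $T\ge3$ iterations are divided into $K$ consecutive tasks $I_1,\dots,I_K$. In iteration $t$, the learner plays a pair $(g_t,h_t)$ and observes only the number $\ell_t(g_t,h_t)$. As in Wu et al. (2019), its regret is
$$\mathbb E\Big[\sum_{t}\ell_t(g_t,h_t)-\inf_{g\in\mathcal G}\sum_{k}\min_{h\in\mathcal H}\sum_{t\in I_k}\ell_t(g,h)\Big].$$

In the *adversarial* setting, the loss functions are arbitrary and are fixed before play. In the *stochastic* setting, those of task $k$ are i.i.d. with mean $\mu_k(g,h)$, and we write $\mu_k(g)=\min_h\mu_k(g,h)$. Replacing each loss by its mean gives the *pseudo-regret*, which is at most the regret. Our lower bounds are for the pseudo-regret, with tasks of equal and known length $\tau=T/K$.

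We write $\|\cdot\|$ for the Euclidean norm and $\mathbb B$ for the unit ball. Logarithms are natural. The letters $c$ and $C$ denote positive absolute constants which may change from line to line. The proofs are given in the appendix.

## 3 Adversarial Setting

The comparator is described by one point of $\mathbb R^d$ and $K$ predictors, which is only $\tilde O(d+K)$ bits. Following Russo and Van Roy (2016) and Bubeck et al. (2015), we charge the regret to the information gained about these bits. To match our lower bound, we need the optimal exchange rate between regret and information.

By John's theorem, we may assume $\mathbb B\subseteq\mathcal G\subseteq d\mathbb B$. We may also assume $d\le T$. We play only in $\mathcal G'=(1-1/T)\mathcal G$.

### 3.1 Exploring one convex function

Think of $F$ as the loss function we currently expect. We want a distribution which is nearly optimal for $F$, but which detects any convex function with a much lower minimum. Our choice is the Gaussian minimizing its expected loss minus $\varepsilon/d$ times its entropy, projected radially into $\mathcal G'$. Gaussian exploration was used earlier by Lattimore and György (2023), and our treatment of the constraint follows Fokkema et al. (2024). The following is proved in Appendix A.1.

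**Lemma 3.1.** *Let $F:\mathcal G\to[0,1]$ be convex, let $m=\min_{\mathcal G'}F$, and let $\varepsilon\in[1/T,1]$. There is a distribution $p$ on $\mathcal G'$ with $\mathbb E_pF\le m+\varepsilon$ such that every convex $f:\mathcal G\to[0,1]$ with $\min_{\mathcal G'}f\le m-8\varepsilon$ satisfies*
$$\|f-F\|_{L^2(p)}\ge\frac{c\,\varepsilon}{d\log T}.$$

### 3.2 Many predictors and many tasks

We mix these distributions over predictors and scales, with weights inversely proportional to their costs, as in Abe and Long (1999). This gives the next lemma, proved in Appendix A.2.

**Lemma 3.2.** *For every loss function $F$ and every $\varepsilon\in[1/T,1]$, there is a distribution $p$ on $\mathcal G'\times\mathcal H$ such that, for every loss function $f$ and every $(x,h)\in\mathcal G'\times\mathcal H$,*
$$\mathbb E_pF-f(x,h)\le C\varepsilon\log T+\frac{CHd^2\log^2T}{\varepsilon}\,\|f-F\|^2_{L^2(p)}.$$

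**Algorithm.** Suppose first that the loss sequence is drawn from a known prior. In each iteration, we compute the posterior mean $F_t$ of $\ell_t$, sample from the distribution which Lemma 3.2 assigns to $F_t$, and round the sample to a fine net. The posterior is carried across tasks. The minimax theorem then gives one algorithm with the same guarantee on every loss sequence. The result is the following, proved in Appendix A.3.

**Theorem 3.3.** *There is an algorithm with regret $O\big(d\sqrt{HT(d+K)}\,\log^2T\big)$. It needs to know $K$ and $T$, but not when the tasks start.*

**Remark.** For $K=H=1$, this is $\tilde O(d^{3/2}\sqrt T)$, the single-task rate conjectured by Bubeck et al. (2017). We make no priority claim for that special case. What matters here is that the term growing with $K$ carries only a factor $d$. Restarting a $d^{3/2}$ algorithm in every task would not give this guarantee.

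## 4 Stochastic Setting

We now show that the factor $d$ must be paid in every task. The difficulty is that convexity tends to reveal a good representation. If $g^*$ has low loss in many tasks, then their loss functions slope toward $g^*$, and a learner could hope to detect this by pooling the tasks.

We get around this by drawing the slopes *independently* of $g^*$. A random slope favors a given unit vector with constant probability, and the choice of predictor lets the comparator use exactly the favorable ones. Of course, any other unit vector would do equally well. We therefore penalize all points outside a small ball, except along a thin needle which reaches $g^*$.

**Construction.** Let $\mathcal G=\mathbb B$, draw $g^*$ uniformly from the unit sphere, and set
$$\alpha=\sqrt{\frac{6\log T}{d}},\qquad N(u)=\max\{\langle v,u\rangle:\ \|v\|\le1,\ |\langle v,g^*\rangle|\le\alpha\}.$$
The function $N$ is convex and 1-Lipschitz. It equals $\|u\|$ whenever $|\langle u,g^*\rangle|\le\alpha\|u\|$, which covers all but a tiny fraction of directions. Yet $N(\pm g^*)=\alpha$. Up to rescaling, the mean loss in task $k$ is
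$$f_k(u,h)=\max\big\{-\langle\theta_{k,h},u\rangle,\ \ N(u)-2\alpha,\ \ \phi_{k,h}(u)\big\}.\tag{2}$$
Here $\theta_{k,h}$ is a fresh Gaussian vector with coordinates of size $\sigma$, and $\phi_{k,h}$ is a convex *floor* of order $-\sigma$.

At $g^*$, the comparator gains about $\sigma$ per step. The learner does not find the needle, so it is confined to a ball of radius $O(\alpha)$. To gain as much there, it must learn about $1/\alpha^2$ coordinates of $\theta_{k,h}$, each from about $1/(\sigma\alpha)^2$ observations. We can thus take $\sigma\approx1/(\alpha^2\sqrt\tau)\approx d/\sqrt\tau$. Lowering the floor of one hidden predictor contributes a further factor $\sqrt H$.

Hiding a needle on a ball is a classical device in lower bounds for estimating the diameter (Lovász and Simonovits, 1992). The closest bandit result we know is that of Bakhtiari et al. (2025), who show that the information ratio of convex bandits can be of order $d^2$, up to logarithms. Their result limits a method of analysis, whereas the following bounds the regret of every algorithm. We prove it in Appendix B.2.

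**Theorem 4.1.** *Let $\mathcal G=\mathbb B$, $H\ge2$ and $\tau\ge Hd^3$. For every algorithm, there is a stochastic instance with 1-Lipschitz losses on which the pseudo-regret is at least*
$$\frac{c\,d\sqrt{HKT}}{\log T\,\log\tau}.$$

Together with Theorem 3.3, this determines the minimax regret up to logarithmic factors when $K\ge d$. Taking $K$ to be a large power of $d$ rules out (1).

In their stochastic setting, Wu et al. (2019) assume that one representation is strictly the best in every task. One might expect this to restore transfer. The next theorem, proved in Appendix B.3, shows that it does not.

**Theorem 4.2.** *Let $\mathcal G=\mathbb B$, $H\ge9\log T$, $d\ge C\log^2T$ and $\tau\ge d^3$. For every algorithm, there are a stochastic instance with 1-Lipschitz losses, a point $g^*$, and a number $\gamma\ge cd/(\sqrt\tau\log^2T)$ with the following properties.*

1. *For all $k$ and $g$, we have $\mu_k(g)\ge\mu_k(g^*)+\frac\gamma2\|g-g^*\|$.*
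2. *With probability $1-O(T^{-2})$, every play in every task $k$ has mean loss at least $\mu_k(g^*)+\gamma$.*

*In particular, the pseudo-regret is $\Omega(d\sqrt{KT}/\log^2T)$.*

Some dependence on $\log T$ in Theorem 4.1 is necessary, because enough tasks allow an exhaustive search over representations. The theorem shows that this search is nearly optimal in the exponent.

**Corollary 4.3.** *Consider 1-Lipschitz losses on $\mathbb B$, with $d,H\ge2$ and $Hd^3\le\tau\le d^{O(1)}$. The number of tasks needed to achieve regret $O(\sqrt{HKT})$ lies between $\exp(\Omega(d/\log d))$ and $\exp(O(d\log d))$.*

The same arguments apply to long-term memory in ordinary bandit convex optimization. Both corollaries are proved in Appendix B.4.

**Corollary 4.4.** *Suppose there are no predictors, and the comparator is any sequence with at most $K$ constant segments and at most $M$ distinct points. If $M\ge2$, $K\ge Md$ and $\tau\ge d^3$, then the minimax regret is $d\sqrt{KT}$ up to factors polylogarithmic in $T$.*

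## 5 Linear Loss Functions

The needle in (2) relies on nonlinearity, so we now consider losses which are affine in the representation. The standard information ratio of linear bandits gives a better upper bound (Appendix C.1).

**Proposition 5.1.** *For adversarial affine losses, there is an algorithm with regret $O(\sqrt{dHT(d+K)\log T})$.*

Hence general convex losses cost a factor of about $\sqrt d$ more per task than affine ones. Still, the dimension cannot be removed.

For the lower bound, the slopes must now depend on $g^*$. We let their component along $g^*$ be unusually large in a small fraction of the tasks, while its first few moments remain Gaussian. This moment matching is borrowed from the statistical query lower bounds of Diakonikolas et al. (2017). Here it yields an unconditional bound, because a task ends before the learner has measured more than a small part of its slope. The proof is in Appendix C.2.

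**Theorem 5.2.** *Fix $\eta\in(0,1/2)$ and $A\ge2$. Let $d$ be large enough, $K,\tau\ge d$, $T\le d^A$ and $H=2$. There is a polytope $\mathcal G\subset\mathbb R^d$ such that every algorithm has pseudo-regret at least $d^{1/2-\eta}\sqrt{KT}$ on some stochastic instance with affine losses.*

## References

Abe, N. and Long, P. M. (1999). Associative reinforcement learning using linear probabilistic concepts. *ICML*.

Alquier, P., Mai, T. T., and Pontil, M. (2017). Regret bounds for lifelong learning. *AISTATS*.

Assos, A., Brahmbhatt, A., and Hazan, E. (2026). Tracking a small set of experts in online convex optimization. arXiv:2610.20416.

Audibert, J.-Y. and Bubeck, S. (2009). Minimax policies for adversarial and stochastic bandits. *COLT*.

Auer, P., Cesa-Bianchi, N., Freund, Y., and Schapire, R. E. (2002). The nonstochastic multiarmed bandit problem. *SIAM Journal on Computing*, 32(1).

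Azizi, M., Duong, T., Abbasi-Yadkori, Y., György, A., Vernade, C., and Ghavamzadeh, M. (2022). Non-stationary bandits and meta-learning with a small set of optimal arms. arXiv:2202.13001.

Bakhtiari, A., Lattimore, T., and Szepesvári, C. (2025). Thompson sampling for bandit convex optimisation. *COLT*.

Ball, K. (1997). An elementary introduction to modern convex geometry. In *Flavors of Geometry*.

Baxter, J. (2000). A model of inductive bias learning. *JAIR*, 12.

Bousquet, O. and Warmuth, M. K. (2002). Tracking a small set of experts by mixing past posteriors. *JMLR*, 3.

Bubeck, S., Dekel, O., Koren, T., and Peres, Y. (2015). Bandit convex optimization: $\sqrt T$ regret in one dimension. *COLT*.

Bubeck, S., Lee, Y. T., and Eldan, R. (2017). Kernel-based methods for bandit convex optimization. *STOC*.

Dani, V., Hayes, T. P., and Kakade, S. M. (2007). The price of bandit information for online optimization. *NIPS*.

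Diakonikolas, I., Kane, D. M., and Stewart, A. (2017). Statistical query lower bounds for robust estimation of high-dimensional Gaussians and Gaussian mixtures. *FOCS*.

Duong, T., Wang, Z., and Zhang, C. (2026). Efficient algorithms for lifelong representation learning in linear bandits beyond task diversity. arXiv:2612.02637.

Fokkema, H., van der Hoeven, D., Lattimore, T., and Mayo, J. J. (2024). Online Newton method for bandit convex optimisation. *COLT*.

Gill, R. D. and Levit, B. Y. (1995). Applications of the van Trees inequality: a Bayesian Cramér–Rao bound. *Bernoulli*, 1.

Khodak, M., Osadchiy, I., Harris, K., Balcan, M.-F., Levy, K. Y., Meir, R., and Wu, Z. S. (2023). Meta-learning adversarial bandit algorithms. *NeurIPS*.

Lattimore, T. (2020). Improved regret for zeroth-order adversarial bandit convex optimisation. *Mathematical Statistics and Learning*, 2.

Lattimore, T. and György, A. (2023). A second-order method for stochastic bandit convex optimisation. *COLT*.

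Lovász, L. and Simonovits, M. (1992). On the randomized complexity of volume and diameter. *FOCS*.

Russo, D. and Van Roy, B. (2016). An information-theoretic analysis of Thompson sampling. *JMLR*, 17.

Shamir, O. (2013). On the complexity of bandit and derivative-free stochastic convex optimization. *COLT*.

Wu, Y.-S., Wang, P.-A., and Lu, C.-J. (2019). Lifelong optimization with low regret. *AISTATS*.

Yang, J., Hu, W., Lee, J. D., and Du, S. S. (2021). Impact of representation learning in linear bandits. *ICLR*.

Zheng, K., Luo, H., Diakonikolas, I., and Wang, L. (2019). Equipping experts/bandits with long-term memory. *NeurIPS*.

## A Proofs in Section 3

### A.1 Proof of Lemma 3.1

**Extension.** Let $L=T^7$ and $\pi(x)=\min\{s\ge1:x/s\in\mathcal G'\}$. Then $\pi$ is convex and $\|x\|/d\le\pi(x)\le1+2\|x\|$. For a convex $f:\mathcal G\to[0,1]$, define
$$\hat f(x)=\pi(x)f(x/\pi(x))+L(\pi(x)-1),\qquad x\in\mathbb R^d.$$
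We claim that $\hat f$ is convex. The function $P(x,s)=sf(x/s)+L(s-1)$ is jointly convex on $\{s>0,\ x/s\in\mathcal G\}$. For $s\ge\pi(x)$, the point $(x,(1-1/T)s)$ is also in this domain, and
$$P(x,s)-P(x,(1-1/T)s)\ge -s+Ls/T\ge0.$$
So $P(x,\cdot)$ is nondecreasing on $[\pi(x),\infty)$, and $\hat f(x)=\min_{s\ge\pi(x)}P(x,s)$ is convex. Moreover, $\hat f=f$ on $\mathcal G'$, and
$$f(x/\pi(x))+L(\pi(x)-1)\le\hat f(x)\le2L\pi(x).\tag{3}$$

**The distribution.** Choose $X\sim\mathcal N(\mu,\Sigma)$, with $\Sigma\succ0$, to minimize
$$\mathbb E\hat F(X)-\frac{\varepsilon}{2d}\log\det\Sigma .$$
A minimizer exists because $\hat F$ is nonnegative and grows linearly, so the sublevel sets of this continuous objective are compact. Let $p$ be the law of $X/\pi(X)$.

Let $x_0$ minimize $F$ on $\mathcal G'$. Comparing $X$ with $(1-a)X+ax_0$ gives
$$\mathbb E\hat F(X)\le(1-a)\mathbb E\hat F(X)+am-\varepsilon\log(1-a).$$
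Letting $a\to0$ shows that $\mathbb E\hat F(X)\le m+\varepsilon$. By (3), we get $\mathbb E_pF\le m+\varepsilon$ and $\mathbb E[\pi(X)-1]\le2/L$.

In particular, $\|\mu\|\le\mathbb E\|X\|\le2d$. Gaussian moment comparison gives $\mathbb E\|X\|^7\le Cd^7$, so
$$\mathbb E(\pi(X)-1)^4\le\big(\mathbb E[\pi(X)-1]\cdot\mathbb E(\pi(X)-1)^7\big)^{1/2}\le C.$$
Fix $f$ as in the lemma, and put $\delta=\|f-F\|_{L^2(p)}$ and $e=\hat F-\hat f$. Then $e(x)=\pi(x)(F-f)(x/\pi(x))$. If a random vector $Y$ has density $\varrho$ with respect to the law of $X$, Hölder's inequality gives
$$|\mathbb Ee(Y)|\le C\,\|\varrho(X)\|_{L^4}\,\delta.\tag{4}$$

**A competing Gaussian.** Take $x\in\mathcal G'$ with $f(x)\le m-8\varepsilon$. Set
$$w=\Sigma^{-1/2}(x-\mu),\qquad a=\min\{1/(2d),\,1/\|w\|\}.$$
Let $Z\sim\mathcal N(1/2,s^2)$ be independent of $X$, where $s^2=c/\log T$ for a small constant $c$. Define the Gaussian vector
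$$Y=(1-a)X+a\big(\mu+Z(x-\mu)\big).$$

Use coordinates in which $X$ is standard. Given $Z$, the law of $Y$ is $\mathcal N(aZw,(1-a)^2I)$. Its density is at most $(1-a)^{-d}\le2$ times that of $\mathcal N(aZw,I)$. The density of the latter with respect to $\mathcal N(0,I)$ has $L^4$ norm $\exp(3a^2Z^2\|w\|^2/2)$. Thus $\|\varrho(X)\|_{L^4}\le2\,\mathbb E\exp(3Z^2/2)\le C$, and (4) yields
$$|\mathbb Ee(X)|+|\mathbb Ee(Y)|\le C\delta.\tag{5}$$

In the same coordinates, $Y$ has covariance $(1-a)^2I+a^2s^2ww^\top$. Half of its log-determinant is at least $-2ad+a^2s^2\|w\|^2/4$. The optimality of $X$ therefore gives
$$\mathbb E\hat F(Y)-\mathbb E\hat F(X)\ge-2a\varepsilon+\frac{\varepsilon s^2a^2\|w\|^2}{4d}.\tag{6}$$

Next, we claim that
$$\mathbb E\hat f(\mu+Z(x-\mu))\le\tfrac12\hat f(\mu)+\tfrac12f(x)+\varepsilon.$$
On the event $Z\in[0,1]$, use convexity, nonnegativity, and the symmetry of $Z$ about $1/2$. By (3) and Cauchy–Schwarz, the complementary event contributes at most $CLd\exp(-1/(16s^2))\le1/T\le\varepsilon$. This proves the claim.

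Jensen's inequality gives $\hat f(\mu)\le\mathbb E\hat f(X)$. Also $\hat F\ge m$ everywhere, so $\mathbb E\hat f(X)\ge m-C\delta$ by (5). Using convexity once more,
$$\mathbb E\hat f(X)-\mathbb E\hat f(Y)\ge a\Big(\frac{\mathbb E\hat f(X)-f(x)}2-\varepsilon\Big)\ge3a\varepsilon-C\delta.\tag{7}$$
Adding (6) and (7) and applying (5), we obtain
$$C\delta\ge a\varepsilon+\frac{\varepsilon s^2a^2\|w\|^2}{4d}.$$
Either $a=1/(2d)$ or $a\|w\|=1$. In both cases, the right side is at least $\varepsilon s^2/(4d)$. ∎

### A.2 Proof of Lemma 3.2

Let $m_h=\min_{\mathcal G'}F(\cdot,h)$ and $m=\min_hm_h$. Consider all pairs $(h,j)$ with $j\ge0$, $\varepsilon_j:=2^j\varepsilon\le1$, and $m_h\le m+16\varepsilon_j$. Each pair is chosen with probability $2^{-j-1}/H$. It plays $h$ together with a sample from Lemma 3.1, applied to $F(\cdot,h)$ and $\varepsilon_j$. The remaining probability goes to a minimizer of $F$ on $\mathcal G'\times\mathcal H$. Each pair has mean loss at most $m+17\varepsilon_j$, so
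$$\mathbb E_pF\le m+C\varepsilon\log T.$$

If $m-f(x,h)\le8\varepsilon$, we are done. Otherwise, choose $j\ge0$ with
$$8\varepsilon_j\le m_h-f(x,h)<16\varepsilon_j.$$
Since $f(x,h)<m$, the pair $(h,j)$ is in the mixture. Lemma 3.1 gives
$$\|f-F\|_{L^2(p)}^2\ge\frac{2^{-j-1}}H\cdot\frac{c\,\varepsilon_j^2}{d^2\log^2T}\ge\frac{c\,\varepsilon\,(m-f(x,h))}{Hd^2\log^2T}.$$
Combining this with the bound on $\mathbb E_pF$ proves the lemma. ∎

### A.3 Proof of Theorem 3.3

We may assume $Hd^2(d+K)\log^4T\le T$, as the claim is otherwise trivial.

**Discretization.** Since $\mathcal G'+\mathbb B/T\subseteq\mathcal G$, every loss is $T$-Lipschitz on $\mathcal G'$. Take a $T^{-3}$-net of $\mathcal G'$ with at most $(3dT^3)^d$ points. Let $\mathcal Z$ be the set of action sequences which use one net point as the representation and change the predictor at most $K-1$ times. Then $\log|\mathcal Z|=O((d+K)\log T)$. By convexity and the Lipschitz bound, restricting the comparator to $\mathcal Z$ costs at most $2$.

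We also round our own plays to the net. This moves each loss value by at most $T^{-2}$. So Lemma 3.2 remains true with a larger constant and an additive error $O(T^{-2})$.

Finally, the learner replaces each observed loss by a Bernoulli bit with that mean. It then has finitely many deterministic strategies. By the minimax theorem, it suffices to bound the Bayesian regret for every finitely supported prior on loss sequences.

**Bayesian regret.** Let $z^*\in\mathcal Z$ be a best sequence in hindsight. Write $\mathbb P_t$ and $\mathbb E_t$ for conditioning on the plays and bits before iteration $t$. Both $F_t=\mathbb E_t\ell_t$ and $f_{t,z}=\mathbb E_t[\ell_t\mid z^*=z]$ are loss functions. We play the distribution $p_t$ given by Lemma 3.2 for $F_t$. The conditional regret of this iteration is
$$\sum_z\mathbb P_t(z^*=z)\big(\mathbb E_{p_t}F_t-f_{t,z}(z_t)\big).$$
By Pinsker's inequality, the conditional mutual information between $z^*$ and the new observation is at least $2V_t$, where
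$$V_t=\sum_z\mathbb P_t(z^*=z)\,\|f_{t,z}-F_t\|^2_{L^2(p_t)}.$$
The chain rule gives $\sum_t\mathbb EV_t\le\frac12\log|\mathcal Z|$. By Lemma 3.2, the regret is therefore at most
$$C\varepsilon T\log T+\frac{CHd^2(d+K)\log^3T}{\varepsilon}+C.$$
We take $\varepsilon=d\log T\sqrt{H(d+K)/T}$, which lies in $[1/T,1]$. ∎

## B Proofs in Section 4

### B.1 Parameters and two lemmas

The first lemma says that noisy queries cannot quickly align with a Gaussian vector. It is a higher-moment form of the van Trees argument (see Gill and Levit, 1995).

**Lemma B.1.** *Let $\theta\sim\mathcal N(0,\sigma^2I)$. A procedure makes $n$ adaptive queries $u_s$ and observes $\Phi(\theta,u_s)+\nu\xi_s$, where the $\xi_s$ are independent standard Gaussians and each $\Phi(\cdot,u)$ is $r$-Lipschitz. It then outputs $v$ with $\|v\|\le r$. For every integer $q\ge1$,*
$$\|\langle\theta,v\rangle\|_{L^{2q}}\le\sqrt{2q}\,\sigma r\big(1+\sigma r\sqrt n/\nu\big).$$

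*Proof.* Fix the internal randomness of the procedure. The gradient in $\theta$ of the log-likelihood exists almost surely and equals
$$S=\nu^{-1}\sum_s\xi_s\nabla_\theta\Phi(\theta,u_s).$$
Given $\theta$, this is the value at time $n$ of a stochastic integral $S_t$ against a scalar Brownian motion, with an integrand of norm at most $r/\nu$. Itô's formula gives
$$\tfrac{d}{dt}\mathbb E\|S_t\|^{2q}\le q(2q-1)(r/\nu)^2\,\mathbb E\|S_t\|^{2q-2}.$$
By induction on $q$, we get $\|S\|_{L^{2q}}\le\sqrt{2qn}\,r/\nu$.

Let $W=\langle\theta,v\rangle$. The observations determine $v$, so Gaussian integration by parts in $\theta$, with the observations held fixed, yields
$$\mathbb EW^{2q}=\sigma^2\,\mathbb E\big[(2q-1)\|v\|^2W^{2q-2}+W^{2q-1}\langle v,S\rangle\big].$$
By Hölder's inequality, $x=\|W\|_{L^{2q}}$ satisfies $x^2\le2q\sigma^2r^2+\sigma^2r\|S\|_{L^{2q}}\,x$. Hence $x\le\sqrt{2q}\,\sigma r+\sigma^2r\|S\|_{L^{2q}}$. ∎

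**Parameters.** We will choose integers $\Lambda\ge1$ and $n\ge d^3$, and assume $d\ge C\Lambda\log T$ for a large constant $C$. Set
$$r=4\alpha,\qquad\nu=\frac1{\sqrt{2\Lambda}},\qquad\sigma=\frac1{32\Lambda r^2\sqrt n},\qquad\Delta=\frac\sigma4=\Theta\Big(\frac d{\Lambda\sqrt n\log T}\Big).$$
Then $r\sqrt{2\Lambda}\le1/16$, $\sigma\le1/(4\sqrt d)$ and $2\Delta\le\alpha$.

Draw the vectors $\theta_{k,h}$ independently from $\mathcal N(0,\sigma^2I)$, and *truncate* to zero any vector of norm above $1/2$. Each truncation has probability at most $e^{-d/2}\le T^{-4}$. Since a standard Gaussian exceeds $1/2$ with probability above $0.308$, we have
$$\mathbb P(\langle\theta_{k,h},g^*\rangle\ge2\Delta\mid g^*)\ge0.3.\tag{8}$$

All floors will be convex and 1-Lipschitz, with values in $[-2\Delta,-\Delta]$. The loss in iteration $t$ of task $k$ is
$$\ell_t(u,h)=\tfrac12+\tfrac14\big(f_k(u,h)+\zeta_t\big),$$
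where the $\zeta_t$ are independent $\mathcal N(0,\nu^2)$ variables *clipped* to $[-1,1]$. Each clipping has probability at most $e^{-\Lambda}$. These losses are convex, 1-Lipschitz and $[0,1]$-valued.

We say that a point $u$ *meets the needle* if $|\langle u,g^*\rangle|>\alpha\|u\|$. If $u$ is independent of $g^*$, this has probability at most $2e^{-d\alpha^2/2}=2T^{-3}$ (Ball, 1997, Lemma 2.2). We say that a play $(u,h)$ in task $k$ *opens* $h$ if
$$\max\{-\langle\theta_{k,h},u\rangle,\ \|u\|-2\alpha\}<-\Delta.$$

**The reference run.** In this run there is no truncation or clipping, and (2) is replaced by
$$\Phi(\theta_{k,h},u)=\begin{cases}\max\{-\langle\theta_{k,h},u\rangle,\ \|u\|-2\alpha,\ -\Delta\}&\text{if }\|u\|\le r,\\ \|u\|-2\alpha&\text{otherwise.}\end{cases}$$
We extend the algorithm arbitrarily to feedback outside $[0,1]$.

Suppose $\|\theta_{k,h}\|\le1/2$. Then $\|u\|-2\alpha$ dominates the linear term whenever $\|u\|>r$. So $\Phi$ agrees with (2) at any play which avoids the needle, provided the play does not open $h$ or the floor of $h$ is $-\Delta$.

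**Lemma B.2.** *Fix a task, the history before it, and a predictor $h$. In the reference run, the probability that $h$ is opened by one of its first $n$ plays in the task is at most $\tau e^{-\Lambda}$.*

*Proof.* Opening $h$ requires $\|u\|\le r$ and $\langle\theta_{k,h},u\rangle>\sigma/4$. Each $\Phi(\cdot,u)$ is $r$-Lipschitz, and the feedback from other predictors can be simulated by internal randomness. For $s\le n$, let $v$ be the point used in the $s$-th play of $h$. Set $v=0$ if there is no such play or if its norm exceeds $r$. Lemma B.1 with $q=\Lambda$ and Markov's inequality give
$$\mathbb P(\langle\theta_{k,h},v\rangle>\sigma/4)\le\big(4r\sqrt{2\Lambda}+8\Lambda\sigma r^2\sqrt n\big)^{2\Lambda}\le2^{-2\Lambda}\le e^{-\Lambda}.$$
A union bound over at most $\tau$ plays finishes the proof. ∎

### B.2 Proof of Theorem 4.1

If $d\le C\log T\log\tau$, use losses which ignore the representation. The $\Omega(\sqrt{H\tau})$ lower bound of Auer et al. (2002), applied to independent tasks, then suffices.

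Otherwise, set $\Lambda=\lceil\log(100\tau)\rceil$ and $n=\lceil50\tau/(H-1)\rceil$. One predictor is *safe*, with $f_k\equiv-\Delta$ in every run. The other $H-1$ follow (2). In each task, one of these, $h_k^*$, is chosen uniformly and independently and has floor $-2\Delta$. The rest have floor $-\Delta$.

**The comparator.** It uses $g^*$ throughout. If $\langle\theta_{k,h_k^*},g^*\rangle\ge2\Delta$, it chooses $h_k^*$ and obtains $f_k=-2\Delta$. Otherwise it chooses the safe predictor. By (8), its expected value of $f_k$ is at most $-1.3\Delta$.

**The learner.** Consider first the run in which $N$ is replaced by the Euclidean norm and nothing else changes. Its plays are independent of $g^*$, and it agrees with the real run until a play meets the needle. That happens with probability at most $2T^{-2}$. Hence the expected total losses of the two runs differ by at most $2/T$.

In this modified run, fix a task and the history before it. Couple the task with a reference run started from the same history. The two agree unless a vector is truncated, a noise value is clipped, or the reference run opens $h_k^*$.

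The reference run is independent of $h_k^*$. So it plays $h_k^*$ more than $n$ times with probability at most $\tau/(n(H-1))\le0.02$. By Lemma B.2, the three events have total probability at most
$$HT^{-4}+\tau e^{-\Lambda}+\big(0.02+\tau e^{-\Lambda}\big)\le0.05.$$
Outside these events, every play has $f_k\ge-\Delta$, and in any case $f_k\ge-2\Delta$. So the expected value of $f_k$ at each play is at least $-1.05\Delta$.

The pseudo-regret, averaged over instances, is thus at least $\Delta T/16-2/T$. Since $n=\Theta(\tau/H)$, this is $\Omega\big(d\sqrt{HKT}/(\log T\log\tau)\big)$. Some instance attains at least the average. ∎

### B.3 Proof of Theorem 4.2

We may assume $H=\lceil9\log T\rceil$, by making any further predictors copies of the first. Set $\Lambda=\lceil4\log T\rceil$, $n=\tau$ and $\gamma=\Delta/4$. All predictors follow (2), with the floor
$$\phi_{k,h}(u)=-2\Delta+\tfrac\Delta2\|u-g^*\|.$$

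Call the instance *good* if every task has a predictor with $\langle\theta_{k,h},g^*\rangle\ge2\Delta$. By (8), this fails with probability at most $K\cdot0.7^H\le T^{-2}$. In a good instance, $\min_hf_k(g^*,h)=-2\Delta$ for every $k$, and property 1 follows from the floor.

Now use the reference run for all $T$ iterations. It is independent of $g^*$. The probability that it meets the needle or opens a predictor, or that any truncation or clipping occurs, is at most
$$2T^{-2}+KH\tau e^{-\Lambda}+KHT^{-4}+Te^{-\Lambda}=O(T^{-2}).$$
Outside this event, the real run equals the reference run, and every play has $f_k\ge-\Delta$. By averaging, there is a good instance on which this holds with probability $1-O(T^{-2})$. This is property 2. By property 1 no play has negative regret, so the pseudo-regret is $\Omega(\gamma T)$. ∎

### B.4 Proofs of Corollaries 4.3 and 4.4

**Corollary 4.3.** By Theorem 4.1, regret $O(\sqrt{HKT})$ requires $\log T=\Omega(d/\log\tau)$. This gives the lower bound on $K$.

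For the upper bound, take a $\tau^{-1/2}$-net of $\mathbb B$ with $G\le(3\sqrt\tau)^d$ points. Audibert and Bubeck (2009) give an adversarial bandit algorithm with regret $O(\sqrt{an})$ for $a$ arms and $n$ rounds. Use one copy to choose a net point for each task, and a fresh copy within each task to choose predictors. The outer copy receives the average loss of the task. The regret is
$$O\big(T/\sqrt\tau+K\sqrt{H\tau}+\tau\sqrt{GK}\big),$$
which is $O(\sqrt{HKT})$ once $K\ge\tau G$. ∎

**Corollary 4.4.** For the upper bound, repeat Appendix A.3 with $H=1$. Let $\mathcal Z$ consist of the sequences with at most $K$ segments and at most $M$ distinct net points. Then $\log|\mathcal Z|=O((Md+K)\log T)=O(K\log T)$, and the regret is $O(d\sqrt{KT}\log^2T)$.

For the lower bound, repeat Appendix B.2 with $n=\tau$, no safe predictor, and a single predictor of floor $-2\Delta$. The learner's expected value of $f_k$ is again at least $-1.05\Delta$. In each task, the comparator uses the better of $g^*$ and $-g^*$. Its value is $-\min\{|\langle\theta_k,g^*\rangle|,2\Delta\}$, whose mean is at most $-1.2\Delta$ by (8) and symmetry. The regret is therefore $\Omega(d\sqrt{KT}/\log^2T)$. When $d\le C\log T\log\tau$, the standard $\Omega(\sqrt\tau)$ bound for linear losses on an interval suffices. ∎

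## C Proofs in Section 5

### C.1 Proof of Proposition 5.1

We may assume $dH(d+K)\le T$. We follow Appendix A.3, but let $p_t$ be the posterior law of $z_t^*$, as in Russo and Van Roy (2016). Consider the matrix
$$M_{z,z'}=\sqrt{\mathbb P_t(z^*=z)\,\mathbb P_t(z^*=z')}\;(F_t-f_{t,z})(z_t').$$
Its trace is the conditional regret, and its squared Frobenius norm is $V_t$. Since the losses are affine, its rank is at most $(d+1)H$. So the conditional regret is at most $\sqrt{(d+1)HV_t}$. Summing over $t$ and applying Cauchy–Schwarz proves the claim. ∎

### C.2 Proof of Theorem 5.2

In this proof, constants may depend on $\eta$ and $A$, and $o(1)$ refers to $d\to\infty$.

**The polytope.** Let $G=T^3$. Choose unit vectors $v_1,\dots,v_G$ such that

- $|\langle v_i,v_j\rangle|\le1/5$ for $i\ne j$, and
- $\sum_{i\in S}v_iv_i^\top\preceq(C\log T)I$ for every set $S$ of $d$ indices.

Independent uniform vectors in $\{\pm d^{-1/2}\}^d$ have both properties with high probability. The first follows from Hoeffding's inequality. For the second, a $d\times d$ random sign matrix has norm above $C(\sqrt d+s)$ with probability at most $2e^{-s^2}$, and we take a union bound over at most $G^d$ sets.

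Let $\mathcal G$ be the convex hull of these vectors. The second property implies that, for every $M\succeq0$,
$$\#\{i:\ v_i^\top Mv_i>C\log T\cdot\operatorname{tr}(M)/d\}<d.\tag{9}$$

**The instances.** Set
$$b=8\sqrt{\log T},\qquad\nu=1/b,\qquad m=d^{1-\eta},\qquad\sigma=\nu\sqrt{m/\tau},\qquad J=\lceil3A/\eta\rceil.$$
Let $f_k(u,1)=-\langle\theta_k,u\rangle$ and $f_k(u,2)=-\sigma b$. The losses are $\frac12+\frac14(f_k+\zeta_t)$ as before. Clipping occurs with total probability $o(1)$, so we analyze unclipped $\mathcal N(0,\nu^2)$ noise.

Let $\psi(x)=\sum_{j\le J}P_j(2b)P_j(x)$, where the $P_j$ are the orthonormal Legendre polynomials. Then $\int_{-1}^1\psi P=P(2b)$ for every polynomial $P$ of degree at most $J$, and $|\psi|\le Cb^J$ on $[-1,1]$. For $\beta=cb^{-J}$ with $c$ small,
$$Q=\mathcal N(0,1)+\beta\big(\delta_{2b}-\psi(x)\mathbf 1_{[-1,1]}(x)\,dx\big)$$
is a probability measure. The difference $Q-\mathcal N(0,1)$ is supported in $[-2b,2b]$ and annihilates all polynomials of degree at most $J$.

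Under the law $\mathbb P_0$, the $\theta_k$ are independent $\mathcal N(0,\sigma^2I)$ vectors. Under $\mathbb P_i$, we draw such vectors $\theta_k^0$ and replace their components along $v_i$ by $\sigma X_k$, where the $X_k\sim Q$ are independent. The hidden index $i$ is uniform.

**The hidden index is not found.** Under $\mathbb P_0$, the posterior of $\theta_k/\sigma$ after task $k$ is $\mathcal N(w_k,I-M_k)$. Here
$$I-M_k=\Big(I+\frac{\sigma^2}{\nu^2}\sum_{t\in I_k:\,h_t=1}g_tg_t^\top\Big)^{-1},$$
so $M_k\succeq0$ and $\operatorname{tr}M_k\le m$. Apply Lemma B.1 with $r=1$ and output $w_k/\|w_k\|$. By Jensen's inequality, $\|w_k\|_{L^{2q}}\le\sqrt{2q}(1+\sqrt m)$. So with probability $1-o(1)$, we have $\|w_k\|^2\le Cm\log T$ for all $k$.

Put $\kappa^2=Cm\log^2T/d$. Call $i$ *quiet* for a transcript if, for all $k$ and $t$,
$$\langle w_k,v_i\rangle^2\le\kappa^2,\qquad v_i^\top M_kv_i\le\kappa^2,\qquad|\langle g_t,v_i\rangle|\le1/5.$$
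By (9), with probability $1-o(1)$ at most $3Td=o(G)$ indices fail to be quiet. Hence a uniform $i$ is quiet with probability $1-o(1)$ under $\mathbb P_0$.

Fix a transcript for which $i$ is quiet, and write $a=\langle w_k,v_i\rangle$ and $s=v_i^\top M_kv_i$. By Bayes' rule, task $k$ contributes the factor $\int R\,dQ$ to the likelihood ratio of the transcript under $\mathbb P_i$ and $\mathbb P_0$. Here $R$ is the ratio of the densities of $\mathcal N(a,1-s)$ and $\mathcal N(0,1)$:
$$R(x)=\frac1{\sqrt{1-s}}\exp\Big(\frac{-sx^2+2ax-a^2}{2(1-s)}\Big).$$
This function is entire and is bounded by a constant on the complex disc $|x|\le1/\kappa$. By Cauchy's estimate, it differs from its degree-$J$ Taylor polynomial by at most $C(2b\kappa)^{J+1}$ on $[-2b,2b]$. For large $d$ we have $2b\kappa\le d^{-\eta/3}$, so this error is $o(1/K)$.

Since $R$ has Gaussian mean $1$, it follows that $\int R\,dQ=1+o(1/K)$. The likelihood ratio of the whole transcript is therefore $1+o(1)$. So the hidden index is also quiet with probability $1-o(1)$ under $\mathbb P_i$, on average over $i$.

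**The regret.** With probability $1-o(1)$, the instance has the following properties:

- $|\langle\theta_k^0,v_j\rangle|\le\sigma b/2$ for all $k$ and $j$;
- $X_k\in[-b/2,b/2]\cup\{2b\}$ for all $k$;
- $X_k=2b$ in at least $\beta K/2$ tasks.

The first two follow from Gaussian tail bounds. The third follows from a Chernoff bound, as $\beta K\to\infty$. In such an instance, every $u\in\mathcal G$ with $|\langle u,v_i\rangle|\le1/5$ satisfies
$$|\langle\theta_k,u\rangle|\le\frac{\sigma b}2+\frac{5\sigma b}2\cdot\frac15=\sigma b.$$
This includes every vertex other than $v_i$. Hence $|f_k|\le2\sigma b\le1$, so the losses are valid. It also follows that $v_i$, with its better predictor, is optimal in every task.

When $i$ is quiet, every play has $f_k\ge-\sigma b$. The comparator attains $-2\sigma b$ in at least $\beta K/2$ tasks, and no play has negative regret. So some such instance has pseudo-regret at least
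$$c\beta\sigma bT=c\beta\,d^{(1-\eta)/2}\sqrt{KT}\ge d^{1/2-\eta}\sqrt{KT},$$
where the last step uses that $1/\beta$ is polylogarithmic in $d$. ∎
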